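\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Effective reduction for a nonlocal Zakai equation at the critical sensor gain: transport noise and sensor symmetry}
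\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the homogenization limit of the nonlinear filter for a jump-diffusion in a medium of period $\e$, observed through a periodic sensor with gain of order $1/\e$. The coefficients and the sensor are smooth, the drift is centered, the diffusion part is nondegenerate, and the jump kernel is even and integrable with finite variance. In general the limit is not the filter of the averaged system. It solves a Zakai equation whose noise covariance is the Fisher information of a filtering problem on the torus. This equation contains a transport noise, although the signal and observation noises are independent. The transport noise is nondegenerate for an open dense set of scalar sensors. For Brownian motion with isotropic jumps, it acts exactly along the vectors fixed by the point group of the sensor. In contrast, for a signal driven by isotropic $\alpha$-stable noise with $1<\alpha<2$, a purely periodic sensor gives no macroscopic information at any gain.
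\end{abstract}

\section{Introduction}\label{s1}

Data assimilation estimates the state of a random system from noisy observations. The optimal estimate is the conditional law of the state, called the filter, and its unnormalized version solves the Zakai equation \cite{BC}. When the system has a fine periodic structure, one wants an effective equation in which the small scale no longer appears. One also wants to know how much of the information in the data survives in that equation.

Bensoussan and Blankenship \cite{BB} and Ichihara \cite{Ich} homogenized Zakai equations for diffusions with periodic coefficients. Imkeller \emph{et al.} \cite{INPY} and Beeson \emph{et al.} \cite{BNP} reduced the filters of slow--fast diffusions. Lin, Duan and Yang \cite{LDY}, whose paper is our starting point, treated one-dimensional signals with integrable or $\alpha$-stable jump kernels, observed through a periodic function $\sigma(x/\e)$. In these works the sensor has size of order one, and the effective equation contains its average. The average of a periodic sensor is a constant, so the noise term cancels on normalization and the effective filter ignores the data.

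However, a periodic sensor can measure macroscopic motion, as an optical encoder does by counting periods. For this it must collect information of order one while the signal crosses one cell. In the diffusive case this calls for a gain of order $1/\e$, which is also the gain produced by rescaling any fixed periodic filtering problem. At this gain the noise in the Zakai equation is as strong as the generator on the scale of a cell, so it cannot be averaged against the invariant measure. We prove three theorems, in any dimension, for smooth coefficients and centered drift.

Theorem \ref{T1} gives the effective filter for a nondegenerate diffusion with an even \textbf{integrable jump kernel} of finite variance. The sensor is a periodic function with gain $\kappa/\e$ plus a bounded locally periodic function. The cell problem is now itself a filtering problem, and its Fisher information is the covariance of the effective noise. In particular, the homogenized covariance $Q$ of the signal splits into an observed part $R$ and a hidden part $Q-R>0$. The observed part enters the Zakai equation as a transport noise.

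Theorem \ref{T2} determines which directions are observed. They do not depend on $\kappa>0$, and a generic scalar sensor observes all of them. For Brownian motion with isotropic jumps, and for every smooth periodic sensor, they are exactly the vectors fixed by the point group of the sensor. That symmetry excludes the other directions is an instance of Curie's principle \cite{Cur}. The converse is the harder statement, and we prove it by continuing the correlations of the sensor record to complex times.

Theorem \ref{T3} shows that the transport effect is absent for the \textbf{non-integrable jump kernel} of isotropic $\alpha$-stable noise, $1<\alpha<2$. Even exact knowledge of the signal modulo the lattice leaves its macroscopic law unchanged.

Transport noise is known to arise in homogenization with coefficients that are random in time; see Kleptsyna and Piatnitski \cite{KP}, Piatnitski and Zhizhina \cite{PZ}, and Fehrman \cite{Feh}. Gu and Komorowski \cite{GK} proved an annealed central limit theorem for the winding number of a directed polymer on a cylinder. In those works the random environment is prescribed, whereas here the signal generates it. Our proof of Theorem \ref{T1} combines filter stability in the spirit of Atar and Zeitouni \cite{AZ}, Gordin's martingale approximation \cite{Gor}, and a change of measure as in Goggin \cite{Gog}. The role of the Fisher information parallels local asymptotic normality for hidden Markov models \cite{BR}. The first step toward Theorem \ref{T2} is an analogue of Douc's finite-horizon criterion for singular Fisher information \cite{Douc}. Correlations of a function along a random path on the torus were used by Gross \cite{Gro} for scenery reconstruction. Alternating phase multiplications with free Schr\"odinger evolution is a device from quantum control; see for example \cite{BP}.

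Section \ref{s2} describes the systems and states the theorems, and Section \ref{s3} explains the arguments for Brownian motion on the line. Sections \ref{s4}, \ref{s5} and \ref{s6} contain the proofs. Section \ref{s7} gives a reduced filter driven by the actual data and shows that $1/\e$ is the critical gain. Three lemmas are proved in the appendices.

\section{Statements of Main Results}\label{s2}

Let $\LL$ be a lattice of full rank in $\R^d$, and let $\T=\R^d/\LL$ carry Lebesgue measure of total mass one. Functions on $\T$ are regarded as periodic functions on $\R^d$. We write $\square$ for a fundamental parallelepiped centered at the origin.

\subsection{Problem Statement}

Let $X$ be the Markov process on $\R^d$ with generator
\begin{equation}\label{gen}
Lf(x)=\tfrac12 a(x):\nabla^2f(x)+b(x)\cdot\nabla f(x)+\lambda(x)\int_{\R^d}\big(f(x+z)-f(x)\big)c(z)\,dz,
\end{equation}
where $a,b,\lambda$ are periodic. We call its projection $\xi$ to $\T$ the \emph{phase}. The \textbf{heterogeneous system} is
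\begin{equation}\label{het}
X^\e_t=\e X_{t/\e^2},\qquad
dY^\e_t=\Big[\frac{\kappa}{\e}\,\sigma\Big(\frac{X^\e_t}{\e}\Big)+g\Big(X^\e_t,\frac{X^\e_t}{\e}\Big)\Big]dt+dW^\e_t .
\end{equation}
Here $\kappa\ge0$, $Y^\e_0=0$, $X^\e_0$ has a fixed probability density $u_0$, and $W^\e$ is a standard Brownian motion in $\R^{d'}$ independent of the signal. The filter $\pi^\e_t$ is the conditional law of $X^\e_t$ given $\Y^\e_t$, the $\sigma$-field generated by $Y^\e$ up to time $t$. If $L^\e$ is the generator of $X^\e$, the associated nonlocal Zakai equation is
\[
du^\e=(L^\e)^*u^\e\,dt+u^\e\Big[\frac\kappa\e\,\sigma\Big(\frac x\e\Big)+g\Big(x,\frac x\e\Big)\Big]\cdot dY^\e_t .
\]
The first filtering model of \cite{LDY} has $d=1$, $\kappa=0$ and $g=g(x/\e)$.

Let $m$ be the invariant density of the phase, and let $\chi$ be a periodic solution of $L\chi=-b$. Put
\[
\phi(x)=x+\chi(x),\qquad \phi_e=e\cdot\phi\quad(e\in\R^d),\qquad M_t=\phi(X_t)-\phi(X_0).
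\]
Then $M$ is a martingale, and the homogenized covariance $Q$ is given by
\[
e\cdot Qe=\int_\T\Big[\nabla\phi_e\cdot a\nabla\phi_e+\lambda(x)\int_{\R^d}\big(\phi_e(x+z)-\phi_e(x)\big)^2c(z)\,dz\Big]m(x)\,dx .
\]

The second cell problem is statistical. Under $\PP$, let the phase and the increments of $X$ be stationary and indexed by $\R$. Let $W$ be an independent two-sided Brownian motion, and set
\begin{equation}\label{cell}
dY_s=\kappa\sigma(\xi_s)\,ds+dW_s .
\end{equation}
For an interval $I$, let $\Y_I$ be generated by the increments of $Y$ in $I$. Consider the Hilbert space
\[
\sH=\R^d\oplus L^2(\T,m;\R^{d'}),\qquad \|(e,f)\|^2=e\cdot Qe+\int_\T|f|^2m\,dx .
\]
For $\sv=(e,f)\in\sH$ put
\[
N^\sv_t=e\cdot M_t+\int_0^tf(\xi_s)\cdot dW_s,\qquad \hat N^\sv_t=\E[N^\sv_t\mid\Y_{[0,t]}] .
\]
Note that $\E[N^\sv_tN^{\sv'}_t]=t\langle\sv,\sv'\rangle$. Define an operator $\I$ on $\sH$ and a $d\times d$ matrix $R$ by
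\begin{equation}\label{info}
\langle\sv,\I\sv'\rangle=\lim_{n\to\infty}\frac1n\E\big[\hat N^\sv_n\hat N^{\sv'}_n\big],\qquad
e\cdot Re'=\langle(e,0),\I(e',0)\rangle .
\end{equation}
The variable $N^\sv_n$ is the score for infinitesimally tilting the signal in the direction $e$ and adding $f$ to the sensor. Thus $\I$ is the Fisher information per unit time of the observation \eqref{cell}.

We now define the \textbf{effective system}. Let $\hat\sB$ and $\tilde\sB$ be cylindrical Brownian motions on $\sH$ with covariance operators $\I$ and $\mathrm{Id}-\I$. Let $\bar X_0$ have density $u_0$, and let these three be independent. Put $\sB=\hat\sB+\tilde\sB$, define $\bar X$ by $e\cdot(\bar X_t-\bar X_0)=\sB_t(e,0)$, and set
\begin{gather*}
\Lambda_t=\exp\Big(\int_0^td\sB_s\big(0,g(\bar X_s,\cdot)\big)-\frac12\int_0^t\|g(\bar X_s,\cdot)\|^2_{L^2(m)}ds\Big),\\
\rho_t(\varphi)=\E\big[\varphi(\bar X_t)\Lambda_t\,\big|\,\hat\sB_s,\ s\le t\big],\qquad \pi_t=\rho_t/\rho_t(1).
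\end{gather*}
Apply It\^o's formula to $\varphi(\bar X_t)\Lambda_t$ and condition on $\hat\sB$. This shows that $\rho$ is a measure-valued solution of the \textbf{effective Zakai equation}
\begin{equation}\label{eff}
du=\tfrac12Q:\nabla^2u\,dt-\nabla u\cdot dB_t+u\,d\mathcal Z_t(x),\qquad u(0)=u_0,
\end{equation}
where $e\cdot B_t=\hat\sB_t(e,0)$ and $\mathcal Z_t(x)=\hat\sB_t(0,g(x,\cdot))$. The Brownian motion $B$ has covariance $R$. Fix $T>0$. The physical measure $\bar\PP$ of the effective system is obtained by weighting with $\Lambda_T$. Under it, $\pi_t$ is the conditional law of $\bar X_t$ given $(\hat\sB_s)_{s\le t}$.

For the non-integrable kernel we take $1<\alpha<2$ and the signal
\begin{equation}\label{stable}
dX_t=b(X_t)\,dt+\delta(X_{t-})\,dL^\alpha_t,\qquad X^\e_t=\e X_{t/\e^\alpha}.
\end{equation}
Here $L^\alpha$ is the isotropic stable process with L\'evy measure $|z|^{-d-\alpha}dz$, and $X^\e_0$ again has density $u_0$.

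\subsection{Function Spaces and Assumptions}

The space $\mathcal P(\R^d)$ of probability measures carries the weak topology, and $D([0,T];\R^d)$ carries the Skorokhod topology. We write $\|\cdot\|_2$ for the $L^2(\PP)$ norm. For \eqref{gen}--\eqref{het} we assume the following.
\begin{enumerate}
\item[(i)] $a,b,\lambda$ are smooth and periodic, $a$ is positive definite, and $\lambda\ge0$.
\item[(ii)] $c\ge0$ is even and $\int(1+|z|^2)c(z)\,dz<\infty$.
\item[(iii)] $\int_\T b\,m\,dx=0$.
\item[(iv)] $\sigma\in C^\infty(\T;\R^{d'})$, and $g:\R^d\times\T\to\R^{d'}$ is bounded and continuous.
\end{enumerate}
The jump part of $L$ is bounded on every Sobolev space $H^s(\T)$. Hence the semigroup $P_t$ of the phase is smoothing and has a smooth density $p_t(x,x')$. The transition kernel of $X$ dominates $e^{-Ct}$ times the heat kernel of its diffusion part, so $p_t>0$. Doeblin's theorem then shows that $m$ is unique, smooth and positive, and that $|p_t(x,x')-m(x')|\le Ce^{-t/C}$ for $t\ge1$. In particular $\chi=\int_0^\infty P_tb\,dt$ is smooth, and the stationary system \eqref{cell} is exponentially mixing.

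For \eqref{stable} we assume the following.
\begin{enumerate}
\item[(S1)] $b$ and $\delta$ are smooth and periodic, and $\delta>0$.
\item[(S2)] $\int_\T b\,dm_1=0$, where $m_1$ is the invariant law of the phase.
\end{enumerate}
Under (S1), $m_1$ is unique and the law of the phase converges to it exponentially fast in total variation, uniformly in the starting point \cite{Fra,HDS}.

\subsection{Main Results}

\begin{theorem}[Effective filter for integrable jump kernel]\label{T1}
Assume (i)--(iv), and let $\kappa\ge0$. The limit \eqref{info} exists, $0\le\I\le\mathrm{Id}$, and $Q-R$ is positive definite. As $\e\to0$, the law of $(X^\e,\pi^\e)$ on $D([0,T];\R^d)\times C([0,T];\mathcal P(\R^d))$ converges to the law of $(\bar X,\pi)$ under $\bar\PP$. If $g=0$, then
\[
\pi_t=u_0*\mathcal N\big(B_t,\,t(Q-R)\big).
\]
\end{theorem}

Let $\Gamma$ be the group of Euclidean isometries $\gamma$ of $\R^d$ with $\sigma\circ\gamma=\sigma$. Their linear parts form the \emph{point group} $G$ of the sensor. Let $\Fix(G)$ be the space of vectors fixed by every element of $G$.

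\begin{theorem}[Observed directions]\label{T2}
Assume (i)--(iv), and let $\kappa>0$.
\begin{enumerate}
\item[(a)] The range $\Ran R$ does not depend on $\kappa$. For each $L$ and each $d'\ge1$, the matrix $R$ is positive definite for an open dense set of $\sigma\in C^\infty(\T;\R^{d'})$.
\item[(b)] If $\gamma\in\Gamma$ and composition with $\gamma$ commutes with $L$, then the linear part of $\gamma$ fixes every vector in $\Ran R$.
\item[(c)] If $a$ is the identity matrix, then $\Fix(G)\subset\Ran R$. If moreover $L$ commutes with all of $\Gamma$, then
\[
\Ran R=\Fix(G).
\]
In particular, this equality holds for every smooth periodic sensor when $a$ is the identity, $b=0$, $\lambda$ is constant and $c$ is radial.
\item[(d)] If $d=1$ and $a$ is arbitrary, then $R>0$ unless $\sigma$, as a function of the arclength $\int_0^xa^{-1/2}$, is even about some point.
\end{enumerate}
\end{theorem}

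\begin{theorem}[Non-integrable jump kernel]\label{T3}
Assume (S1) and (S2), and let $X^\e$ be given by \eqref{stable}. Let $\mathcal O^\e$ be any sub-$\sigma$-field of the one generated by the whole phase path and by random elements independent of the signal. Put $\bar X_t=\bar X_0+\bar\delta L^\alpha_t$, where $\bar\delta^\alpha=\int\delta^\alpha dm_1$ and $\bar X_0$ is independent of $L^\alpha$ with density $u_0$. Then for all times $t_1,\dots,t_k$ and bounded continuous $F$,
\[
\E\big[F(X^\e_{t_1},\dots,X^\e_{t_k})\mid\mathcal O^\e\big]\longrightarrow\E F(\bar X_{t_1},\dots,\bar X_{t_k})\quad\text{in }L^1 .
\]
This applies to the observations $dY^\e_t=K_\e\sigma(X^\e_t/\e)dt+dW^\e_t$ for arbitrary gains $K_\e$.
\end{theorem}

\begin{remark}
If $\kappa=0$, then $\hat N^{(e,f)}_t=(\int fm)\cdot W_t$, so $\I$ is the projection onto the constant functions. Then $B=0$ and \eqref{eff} is the classical equation with the averaged sensor $\int g(x,\eta)m(\eta)d\eta$.
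\end{remark}

\begin{remark}
Since the lattice is arbitrary, Theorem \ref{T2}(c) covers every constant matrix $a$ after a linear change of variables. For variable $a$ and $d\ge2$, Lemma \ref{Lnull} below still describes $\Ran R$ exactly, but we do not prove a description in terms of symmetry.
\end{remark}

\section{Ideas of Proof in a Simplified Setting}\label{s3}

Let $X$ be Brownian motion on $\R$, with $\LL=2\pi\mathbb Z$ and $g=0$. After rescaling, we must describe the conditional law of $M_n=X_n-X_0$ given \eqref{cell}, for large $n$. Write $M_n=\hat M_n+(M_n-\hat M_n)$, where $\hat M_n$ is the conditional mean. Up to bounded errors, the first term is a martingale with stationary increments that the observer knows. The second is a martingale with stationary increments in a filtration that contains \emph{all} the observations from the start. It therefore obeys a central limit theorem conditionally on the data. The two variances are $R$ and $Q-R$.

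Next, $R=0$ if and only if the displacement is uncorrelated with every product $\sigma(X_{s_1})\cdots\sigma(X_{s_k})$. For $\sigma(x)=\cos x+\cos(2x+\psi)$, the identity $\E_x[M_t\,\sigma(X_t)]=tP_t\sigma'(x)$ gives
\[
\E\big[M_t\,\sigma(X_0)^2\sigma(X_t)\big]=\frac t2\big(e^{-t/2}-e^{-2t}\big)\sin\psi .
\]
So $R>0$ when $\sin\psi\neq0$. When $\sin\psi=0$ the sensor is even, and $R=0$.

For a general sensor we must exclude cancellation in all these correlations at once. The correlations are built from the heat semigroup and from functions of $\sigma$, and they are analytic in the time increments. If they vanish, they still vanish when heat flow is replaced by a slightly damped Schr\"odinger flow and the functions are $e^{is\sigma/h}$. As $h\to0$, these operators move a classical particle by free flights and by kicks in the direction $\nabla\sigma$. The sensor readings along such trajectories locate the particle up to a symmetry. This lets us launch a wave packet in any direction fixed by $G$. Its displacement grows linearly with the flight time, and this contradicts the vanishing.

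\section{Proof of Theorem \ref{T1}}\label{s4}

We first simplify the initial law. For two probability measures, a $\sigma$-field $\mathcal O$ and $|U|\le1$,
\begin{equation}\label{tv}
\E_1\big|\E_1[U\mid\mathcal O]-\E_2[U\mid\mathcal O]\big|\le2\|\PP_1-\PP_2\|_{\rm var}.
\end{equation}
Indeed, the left side equals $\E_1[(U-\E_2[U\mid\mathcal O])S]$ for an $\mathcal O$-measurable sign $S$, and the same expectation under $\PP_2$ is zero.

The average of $u_0$ over the cells $\e(k+\square)$, $k\in\LL$, converges to $u_0$ in $L^1$. When studying the signal, or the filter at finitely many times, we may therefore assume that $X^\e_0=x^\e+\e\xi_0$. Here $\xi_0$ is uniform on $\square$, and $x^\e\in\e\LL$ is independent of it and converges in law to $\bar X_0$. This signal is realized under $\PP'=m(\xi_0)^{-1}\PP$, with $x^\e$ adjoined independently. The density $m(\xi_0)^{-1}$ is bounded, and
\begin{equation}\label{XM}
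X^\e_t=x^\e+\e M_{t/\e^2}+O(\e).
\end{equation}

\subsection{Tightness}

\begin{lemma}\label{Ltight}
The convergence in Theorem \ref{T1} follows from convergence of the finite-dimensional distributions of $(X^\e,\pi^\e)$.
\end{lemma}

\begin{proof}
By \eqref{XM} and the invariance principle for square integrable martingales with stationary ergodic increments, $X^\e$ is tight with continuous limits. The paths of $\pi^\e$ are continuous by the Kushner--Stratonovich equation. Also
\[
\pi^\e_t(|x|>r)\le\PP\Big(\sup_{s\le T}|X^\e_s|>r\,\Big|\,\Y^\e_t\Big),
\]
so Doob's inequality gives compact containment. By Jakubowski's criterion \cite{Jak}, it remains to control the modulus of continuity of $\pi^\e(\varphi)$ for $\varphi\in C_b^2$.

Take a uniform grid $(t_i)$ of mesh $\tau$. Let $\omega^\e$ be the largest oscillation of $\varphi(X^\e)$ on a grid interval, and put $Z^i_t=\E[\varphi(X^\e_{t_i})\mid\Y^\e_t]$. On $[t_i,t_{i+1}]$ we have $|\pi^\e_t(\varphi)-Z^i_t|\le\E[\omega^\e\mid\Y^\e_t]$. By Doob's inequality this is uniformly small in probability, as $\e\to0$ and then $\tau\to0$. Doob's inequality also gives
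\[
\E\max_i\sup_{t\in[t_i,t_{i+1}]}|Z^i_t-Z^i_{t_i}|^4\le C\sum_i\Big(\E|\pi^\e_{t_{i+1}}(\varphi)-\pi^\e_{t_i}(\varphi)|^4+\E|\varphi(X^\e_{t_{i+1}})-\varphi(X^\e_{t_i})|^4\Big).
\]
The right side converges to the same sum for $(\bar X,\pi)$. That sum is $O(\tau)$, because by \eqref{eff} both $\pi(\varphi)$ and $\varphi(\bar X)$ are It\^o processes with bounded coefficients.
\end{proof}

\subsection{Identification of the Limit Law}

In the cell problem, let $\F_I$ be generated by the phase and the increments of $X$ and $W$ in $I$. Put
\[
\Y=\Y_\R,\qquad \Y_{\le n}=\Y_{(-\infty,n]},\qquad \G_n=\Y\vee\F_{(-\infty,n]} .
\]
The next lemma says that the signal still mixes after conditioning on the data. It is proved in Appendix A.

\begin{lemma}\label{Lmix}
There is $\nu\in(0,1)$, uniform for bounded $\kappa$, with the following property. Let $k\le l$ be integers, and let $I\supset[k,l]$ be an interval with integer or infinite endpoints. Then for $U\in L^2(\F_{[l,\infty)})$,
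\[
\big\|\E[U\mid\Y_I\vee\F_{(-\infty,k]}]-\E[U\mid\Y_I]\big\|_2\le\nu^{\,l-k}\|U\|_2 .
\]
The same holds with $\F_{[l,\infty)}$ and $\F_{(-\infty,k]}$ interchanged.
\end{lemma}

\begin{lemma}\label{Lsplit}
For $\sv\in\sH$ there are square integrable martingales $\hat S^\sv_n$ for $(\Y_{\le n})$ and $\tilde S^\sv_n$ for $(\G_n)$. They start at zero, are linear in $\sv$, and have stationary ergodic increments. For all $n\ge0$,
\begin{equation}\label{split}
\|\hat N^\sv_n-\E[N^\sv_n\mid\Y]\|_2+\|\hat N^\sv_n-\hat S^\sv_n\|_2+\|N^\sv_n-\hat N^\sv_n-\tilde S^\sv_n\|_2\le C\|\sv\| ,
\end{equation}
where $C$ depends only on $\nu$. The limit \eqref{info} exists, the increments of $\hat S$ and $\tilde S$ have covariance operators $\I$ and $\mathrm{Id}-\I$, and $Q-R$ is positive definite.
\end{lemma}

\begin{proof}
Let $\|\sv\|=1$, drop $\sv$ from the notation, and put $\Delta_j=N_j-N_{j-1}$ for $j\in\mathbb Z$. Lemma \ref{Lmix} and the tower property give
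\begin{align*}
\|\E[\Delta_j\mid\Y]-\E[\Delta_j\mid\Y_{\le n}]\|_2&\le\nu^{\,n-j}&&(j\le n),\\
\|\E[\Delta_j\mid\Y_{\le n}]-\E[\Delta_j\mid\Y_{[0,n]}]\|_2&\le\nu^{\,j-1}&&(1\le j\le n),\\
\|\E[\Delta_j\mid\G_n]-\E[\Delta_j\mid\Y]\|_2&\le\nu^{\,j-1-n}&&(j>n).
\end{align*}
The first two estimates bound the first term in \eqref{split}. The first and third show that the series
\[
\hat d_n=\sum_{j\le n}\big(\E[\Delta_j\mid\Y_{\le n}]-\E[\Delta_j\mid\Y_{\le n-1}]\big),\qquad
\tilde d_n=\sum_{j\ge n}\big(\E[\Delta_j\mid\G_n]-\E[\Delta_j\mid\G_{n-1}]\big)
\]
converge in $L^2$. They are stationary ergodic martingale differences. Let $\hat S_n$ and $\tilde S_n$ be their sums from $1$ to $n$. Since $\E[\Delta_j\mid\Y_{\le j-1}]=0$, telescoping gives
\begin{align*}
\hat S_n&=\E[N_n\mid\Y_{\le n}]+\sum_{j\le0}\big(\E[\Delta_j\mid\Y_{\le n}]-\E[\Delta_j\mid\Y_{\le0}]\big),\\
\tilde S_n&=N_n-\E[N_n\mid\G_0]+\sum_{j>n}\big(\E[\Delta_j\mid\G_n]-\E[\Delta_j\mid\G_0]\big).
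\end{align*}
The three estimates now yield \eqref{split}. The existence of $\I$ and the covariance formulas follow, because $\hat N_n$ and $N_n-\hat N_n$ are orthogonal.

Given $\Y_{[0,n]}$ and $\xi_0,\dots,\xi_n$, the unit increments of $M$ are independent, and the law of each depends only on the data in its own block. Additional conditioning lowers the expected variance, so
\[
e\cdot(Q-R)e=\lim_n\frac1n\E\Var(e\cdot M_n\mid\Y_{[0,n]})\ge\E\Var(e\cdot M_1\mid\Y_{[0,1]},\xi_0,\xi_1).
\]
The likelihood is positive, so the last conditional law of $M_1$ is equivalent to its law given $(\xi_0,\xi_1)$. That law charges every point of a translate of $\LL$, since $X$ has a positive transition density. Thus the right side is positive for $e\ne0$.
\end{proof}

Fix $\sv_1,\dots,\sv_k\in\sH$ and $t_1,\dots,t_k\in[0,t]$. Put
\[
\mathbf N^\e=\big(\e N^{\sv_j}_{t_j/\e^2}\big)_{j\le k},\qquad
\hat{\mathbf N}^\e=\big(\e\hat N^{\sv_j}_{\lfloor t_j/\e^2\rfloor}\big)_{j\le k},\qquad
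\hat{\mathbf B}=\big(\hat\sB_{t_j}(\sv_j)\big)_{j\le k},\qquad
\tilde{\mathbf B}=\big(\tilde\sB_{t_j}(\sv_j)\big)_{j\le k}.
\]

\begin{lemma}\label{Lclt}
Under $\PP'$ we have $(x^\e,\mathbf N^\e,\hat{\mathbf N}^\e)\Rightarrow(\bar X_0,\hat{\mathbf B}+\tilde{\mathbf B},\hat{\mathbf B})$. If $F$ is bounded and Lipschitz and $\bar F(z)=\E F(\bar X_0,z+\tilde{\mathbf B})$, then
\begin{equation}\label{condclt}
\E'\big[F(x^\e,\mathbf N^\e)\mid\Y_{[0,t/\e^2]}\big]-\bar F(\hat{\mathbf N}^\e)\longrightarrow0\quad\text{in }L^1(\PP').
\end{equation}
\end{lemma}

\begin{proof}
By the ergodic theorem, the averaged conditional covariances of the increments of $\tilde S$ converge almost surely, and the conditional Lindeberg condition holds almost surely. These are the hypotheses of the martingale invariance principle \cite{HH}. Almost surely they also hold under $\PP(\,\cdot\mid\G_0)$, under which $\tilde S$ is still a martingale. By \eqref{split}, the conditional law of $(x^\e,\mathbf N^\e-\hat{\mathbf N}^\e)$ given $\G_0$ therefore converges in probability to the law of $(\bar X_0,\tilde{\mathbf B})$.

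The density of $\PP'$ is $\G_0$-measurable, so this conditional law is the same under $\PP'$. Since $\hat{\mathbf N}^\e$ is $\G_0$-measurable and the bounded Lipschitz metric is translation invariant, we obtain \eqref{condclt} with conditioning on $\G_0$. The tower property then gives \eqref{condclt}, because $\hat{\mathbf N}^\e$ is $\Y_{[0,t/\e^2]}$-measurable.

The invariance principle for $\hat S$ gives $\hat{\mathbf N}^\e\Rightarrow\hat{\mathbf B}$ under $\PP$. Distributional limits of normalized ergodic sums are unchanged under an absolutely continuous change of measure \cite{Eag}, so this holds under $\PP'$ too. Together with the conditional convergence, it gives the joint convergence.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T1}.}
Put $\xi^\e_t=\xi_{t/\e^2}$, $Y^\e_t=\e(Y_{t/\e^2}-Y_0)$ and $V^\e_t=\e(W_{t/\e^2}-W_0)$, and let
\[
\Lambda^\e_t=\exp\Big(\int_0^tg(X^\e_s,\xi^\e_s)\cdot dV^\e_s-\frac12\int_0^t|g(X^\e_s,\xi^\e_s)|^2ds\Big).
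\]
By Girsanov's theorem, $(X^\e,Y^\e)$ is the system \eqref{het} under $\Lambda^\e_T\PP'$. Bayes' formula gives
\[
\pi^\e_t=\rho^\e_t/\rho^\e_t(1),\qquad \rho^\e_t(\varphi)=\E'[\varphi(X^\e_t)\Lambda^\e_t\mid\Y^\e_t].
\]
Since $g$ is bounded, $\Lambda^\e_t$ is bounded in $L^2(\PP')$.

For bounded continuous $H$ we have the averaging property
\begin{equation}\label{avg}
\int_0^t\Big(H(X^\e_s,\xi^\e_s)-\int_\T H(X^\e_s,\eta)m(\eta)d\eta\Big)ds\longrightarrow0\quad\text{in }L^1(\PP').
\end{equation}
To see this, freeze $X^\e$ on short intervals, using its tightness with continuous limits, and apply the ergodic theorem on each interval.

Let $(f_i)$ be an orthonormal basis of $L^2(\T,m;\R^{d'})$ consisting of continuous functions. Let $g_r(x,\cdot)=\sum_{i\le r}c_i(x)f_i$ be the projection of $g(x,\cdot)$ on the first $r$ of them. For a grid on $[0,t]$, let $[s]$ be the last grid point before $s$. Replace $g(X^\e_s,\xi^\e_s)$ by $g_r(X^\e_{[s]},\xi^\e_s)$ in the stochastic integral. By the It\^o isometry and \eqref{avg}, the mean square error converges to
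\[
\E\int_0^t\|g(\bar X_s,\cdot)-g_r(\bar X_{[s]},\cdot)\|^2_{L^2(m)}\,ds .
\]
This is arbitrarily small for large $r$ and a fine grid. The new stochastic integral is a finite sum of terms $c_i(X^\e_{t_j})$ times increments of $\e N^{(0,f_i)}_{\cdot/\e^2}$. By \eqref{avg}, the time integral in $\Lambda^\e_t$ is likewise approximated by a Riemann sum of $\|g(X^\e_s,\cdot)\|^2_{L^2(m)}$.

Now use \eqref{XM} and truncate. For each bounded continuous $\varphi$ and each $\tau>0$, we obtain vectors $\sv_j$, times $t_j\le t$ and a bounded Lipschitz function $F$ such that
\[
\limsup_{\e\to0}\E'\big|\varphi(X^\e_t)\Lambda^\e_t-F(x^\e,\mathbf N^\e)\big|\le\tau,\qquad
\E\big|\varphi(\bar X_t)\Lambda_t-F(\bar X_0,\hat{\mathbf B}+\tilde{\mathbf B})\big|\le\tau .
\]
Conditional expectation contracts $L^1$. By \eqref{condclt}, $\rho^\e_t(\varphi)$ is thus asymptotically within $\tau$ of $\bar F(\hat{\mathbf N}^\e)$ in $L^1$, and $\rho_t(\varphi)$ is within $\tau$ of $\bar F(\hat{\mathbf B})$.

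Lemma \ref{Lclt} now shows that $(X^\e_t,\rho^\e_t(\varphi),\Lambda^\e_T)$ converges in law under $\PP'$ to $(\bar X_t,\rho_t(\varphi),\Lambda_T)$, jointly for finitely many $t$ and $\varphi$. Since $\rho_t(1)>0$ and $\Lambda^\e_T$ is uniformly integrable, we may normalize and change the measure. This gives convergence of the finite-dimensional distributions under the physical measures, and Lemma \ref{Ltight} applies. If $g=0$, then $\Lambda=1$ and the formula for $\pi_t$ follows from its definition. \qed

\section{Proof of Theorem \ref{T2}}\label{s5}

\subsection{Reduction to the Noiseless Record}

For $e\in\R^d$ and periodic $f$, put $K_ef=L(\phi_ef)-\phi_eLf$. Explicitly,
\[
K_ef=a\nabla\phi_e\cdot\nabla f+\lambda(x)\int\big(\phi_e(x+z)-\phi_e(x)\big)\big(f(x+z)-f(x)\big)c(z)\,dz .
\]
The kernel of the integral term is at most $C|z|c(z)$. So this term and its adjoint are bounded on $L^2(\T)$ and on $L^\infty(\T)$. Computing the bracket of the martingales $e\cdot M_r$ and $P_{s-r}f(\xi_r)$ gives, for smooth $f$,
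\begin{equation}\label{duh}
\E_x[e\cdot M_s\,f(\xi_s)]=\int_0^sP_rK_eP_{s-r}f(x)\,dr .
\end{equation}
The function $K_e^*m$ is bounded, and has integral zero because $K_e1=0$. Hence
\[
e\cdot\beta=m^{-1}\int_0^\infty P_s^*K_e^*m\,ds
\]
defines a bounded function $\beta:\T\to\R^d$ with $\int\beta m=0$. For a bounded Borel sensor $\sigma$, let $\mathcal V(\sigma)\subset\R^d$ be the span of the vectors
\begin{equation}\label{corr}
\E\Big[\big(\beta(\xi_0)+M_t\big)\prod_{j=1}^k\sigma_{i_j}(\xi_{s_j})\Big],\qquad k\ge1,\quad 0\le s_1\le\dots\le s_k\le t .
\end{equation}
These vectors do not depend on $t\ge s_k$, since $M$ is a martingale.

\begin{lemma}\label{Lnull}
For every $\kappa>0$, $\Ran R=\mathcal V(\sigma)$.
\end{lemma}

\begin{proof}
Suppose $\I\sv=0$, and let $\Psi\in L^2(\Y_{[0,t]})$ with $t$ an integer. We claim that
\begin{equation}\label{orth}
\sum_{j\le t}\E\big[\Psi\,(N^\sv_j-N^\sv_{j-1})\big]=0 .
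\end{equation}
The terms decay exponentially by mixing, and those with $j>t$ would be zero. We may center $\Psi$. Let $\Psi_i$ be its time shifts. By stationarity the sum equals $\lim n^{-1}\E[N^\sv_n\sum_{0\le i<n}\Psi_i]$, and here $N^\sv_n$ may be replaced by $\E[N^\sv_n\mid\Y]$. The latter is bounded in $L^2$ by \eqref{split}, while $\|\sum_{i<n}\Psi_i\|_2=O(\sqrt n)$. This proves \eqref{orth}.

Now let $Re=0$, so that $\I(e,0)=0$. By the Markov property and \eqref{duh}, the terms with $j\le0$ add up to $\E[\Psi\,e\cdot\beta(\xi_0)]$. Thus $\E[\Psi\,e\cdot(\beta(\xi_0)+M_t)]=0$. Take the iterated It\^o integral
\[
\Psi=\int_{0<s_1<\dots<s_k<t}\vartheta(s_1,\dots,s_k)\,dY^{i_1}_{s_1}\cdots dY^{i_k}_{s_k}
\]
with $\vartheta$ bounded. Its mean given the signal is $\kappa^k\int\vartheta\prod_j\sigma_{i_j}(\xi_{s_j})\,ds$. Since $\vartheta$ is arbitrary and \eqref{corr} is continuous in the times, $e\perp\mathcal V(\sigma)$.

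Conversely, let $e\perp\mathcal V(\sigma)$. Polynomials in the bounded variables $\sigma(\xi_s)$, $0\le s\le n$, are dense in the $L^2$ space they generate, and $W$ is independent of the signal. Hence $\E[e\cdot(\beta(\xi_0)+M_n)\mid\Y_{[0,n]}]=0$. So $\hat N^{(e,0)}_n$ is bounded, and $Re=0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T2}(a).}
Lemma \ref{Lnull} gives independence of $\kappa$. It also shows that $R$ is positive definite exactly when some $d$ of the vectors \eqref{corr} have nonzero determinant. Each such determinant is a polynomial in $\sigma$, continuous under bounded almost everywhere convergence. So the set of these sensors is open. If it is nonempty it is dense, as one sees by restricting the polynomial to lines through one of its points. By mollification, it suffices to find a bounded Borel sensor $\sigma^*$ with $\mathcal V(\sigma^*)=\R^d$.

Let the first component of $\sigma^*$ be a Borel injection of $\T$ into $[0,1]$. If $e\perp\mathcal V(\sigma^*)$, then $e\cdot(\beta(\xi_0)+M_1)$ is orthogonal to every square integrable functional of $(\xi_s)_{0\le s\le1}$. Between its finitely many jumps, the increments of $X$ can be read from the phase. So the continuous martingale part of $e\cdot M_1$ is such a functional. Orthogonality to it says that $\int\nabla\phi_e\cdot a\nabla\phi_e\,m=0$, which forces $e=0$. \qed

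\medskip
\noindent\textbf{Proof of Theorem \ref{T2}(b).}
Take $g=0$, and let $u_0$ be the standard Gaussian density. Let $A$ be the linear part of $\gamma$, and put $\gamma^\e(x)=\e\gamma(x/\e)=Ax+O(\e)$. The pair $(\gamma^\e X^\e,Y^\e)$ is again the system \eqref{het}, with an initial law within $O(\e)$ of $u_0$ in total variation. By \eqref{tv}, $\pi^\e_1(\varphi\circ\gamma^\e)-\pi^\e_1(\varphi)\to0$ in $L^1$ for bounded $\varphi$. By Theorem \ref{T1}, the Gaussian measure $\pi_1$ is then almost surely invariant under $A$. Its mean is $B_1$, whose law has support $\Ran R$. \qed

\subsection{Continuation to Complex Time}

From now on $a$ is the identity, and we fix $e$ with $Re=0$. For $\theta\in\mathbb C$ put
\begin{equation}\label{Ltheta}
L_\theta=L+\theta K_e=\tfrac12\Delta+b_\theta\cdot\nabla+J_\theta,\qquad b_\theta=b+\theta\nabla\phi_e .
\end{equation}
The operator $J_\theta$ is bounded on $L^2(\T)$ and affine in $\theta$. Thus $L_\theta$ is a perturbation of $\frac12\Delta$ with relative bound zero. It follows that $e^{zL_\theta}$ is a bounded operator on $L^2(\T)$, holomorphic in $\operatorname{Re}z>0$ and $\theta\in\mathbb C$ \cite[Chapter IX]{Kato}.

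A \emph{word} $\sw_\theta$ is a finite product of operators $e^{zL_\theta}$ with $\operatorname{Re}z>0$ and of multiplications by continuous functions, called its \emph{letters}. Put
\[
\Omega(\sw)=\frac{d}{d\theta}\Big|_{\theta=0}\int_\T(1+\theta\,e\cdot\beta)\,(\sw_\theta1)\,m\,dx .
\]
If the times $z$ are real and the letters are polynomials in $\sigma$, then by \eqref{duh} $\Omega(\sw)$ is a linear combination of the $e$-components of the vectors \eqref{corr}. It vanishes by Lemma \ref{Lnull}. Moreover $\Omega$ is holomorphic in the times, and by Cauchy's estimate it is continuous in the letters for the uniform norm. Therefore $\Omega(\sw)=0$ for every word whose letters are continuous functions of $\sigma$.

We will use the following consequence of Vitali's theorem.
\begin{quote}
\textbf{(V)} Let $\sw^h$ be words with $\Omega(\sw^h)=0$, bounded uniformly in $h$ and $|\theta|\le1$. If $\sw^h_\theta\to\sw_\theta$ strongly for each $|\theta|\le1$, then $\Omega(\sw)=0$.
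\end{quote}

On $\R^d\times\R^d$ define \emph{flights} and \emph{kicks} by
\[
\Phi_t(x,v)=(x+tv,v)\quad(t\in\R),\qquad \Xi_s(x,v)=\big(x,\,v+\nabla(s\cdot\sigma)(x)\big)\quad(s\in\R^{d'}).
\]
For $0<h\le1$ the corresponding unitary operators are $U_t=e^{ith\Delta/2}$ and $V_s=e^{is\cdot\sigma/h}$. Let $\LL^*=\{k:k\cdot\LL\subset2\pi\mathbb Z\}$. For $q\in C_c^\infty(\T\times\R^d)$ put
\[
\Op(q)f(x)=\sum_{k\in\LL^*}q(x,hk)\hat f(k)e^{ik\cdot x}.
\]
We need three standard facts \cite{Zw}. The operators $\Op(q)$ are bounded on $L^2(\T)$ uniformly in $h$. They converge strongly to multiplication by $q(\cdot,0)$ as $h\to0$. Finally, Egorov's theorem holds:
\begin{equation}\label{egorov}
U_t^{-1}\Op(q)U_t=\Op(q\circ\Phi_t)+O(h),\qquad V_s^{-1}\Op(q)V_s=\Op(q\circ\Xi_s)+O(h).
\end{equation}
The errors are in operator norm, uniformly for $t,s,q$ in bounded sets.

The operator $V_s$ is an allowed letter. In place of $U_t$ we use the word
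\[
T_t=\exp\big((h^2+ith)L_\theta\big).
\]
The next lemma is proved in Appendix B.

\begin{lemma}\label{Lwave}
For fixed $t\in\R$, the operator $T_t$ is bounded uniformly in $h$ and $|\theta|\le1$. For $q\in C_c^\infty(\T\times\R^d)$,
\[
T_t\Op(q)=U_t\Op(w^\theta_tq)+O(h),\qquad
w^\theta_t(x,v)=\exp\Big(-\frac{|v|^2}2-\int_0^tb_\theta(x+rv)\cdot v\,dr\Big).
\]
\end{lemma}

A \emph{program} $\Theta$ is a finite composition of flights and kicks. Programs form a group. Write $\Theta(x,0)=(x_\Theta(x),v_\Theta(x))$. The following rigidity statement is proved in Appendix C.

\begin{lemma}\label{Lrigid}
There is a nonempty open $\Gamma$-invariant set $O\subset\R^d$ with the following property. Suppose that $x\in O$ and $x'\in\R^d$ satisfy
\[
\sigma(x_\Theta(x))=\sigma(x_\Theta(x')),\qquad|v_\Theta(x)|=|v_\Theta(x')|\qquad\text{for every program }\Theta .
\]
Then $x'\in\Gamma x$.
\end{lemma}

Since $\Gamma$ contains the translations by $\LL$, every $\Gamma$-invariant function is periodic. The two lemmas allow us to enlarge the set of letters.

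\begin{lemma}\label{Lletters}
We have $\Omega(\sw)=0$ for every word whose letters are continuous $\Gamma$-invariant functions vanishing outside $O$.
\end{lemma}

\begin{proof}
Say that a uniformly bounded family $\mathsf A_h$ has the symbol $\omega\in C^\infty(\T\times\R^d)$ if $\|\mathsf A_h\Op(q)-\Op(\omega q)\|\to0$ for all $q\in C_c^\infty$. Taking $q(\cdot,0)=1$, we see that $\mathsf A_h$ then converges strongly to multiplication by $\omega(\cdot,0)$.

Multiplication by a smooth function $F$ has the symbol $F(x)$. If $\mathsf A_h$ has the symbol $\omega$, then by \eqref{egorov} $V_{-s}\mathsf A_hV_s$ has the symbol $\omega\circ\Xi_s$. By Lemma \ref{Lwave} and \eqref{egorov}, $T_{-t}\mathsf A_hT_t$ has the symbol
\[
w^\theta_t\cdot(w^\theta_{-t}\,\omega)\circ\Phi_t=e^{-|v|^2}\,\omega\circ\Phi_t .
\]
The two integrals of $b_\theta$ have cancelled, so this operation introduces no dependence on $\theta$.

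Start from $F\in\{1,\sigma_1,\dots,\sigma_{d'}\}$, and apply these operations for the steps of a program $\Theta$, from last to first. We obtain words whose letters are functions of $\sigma$ and which converge strongly to multiplication by $\omega_\Theta\,F(x_\Theta)$. Here $\omega_\Theta(x)>0$ is the product of the factors $e^{-|v|^2}$ over the flights of the trajectory from $(x,0)$. The limit does not depend on $\theta$.

Let $\mathcal C\subset C(\T)$ be the closed unital complex algebra generated by these real functions. By (V), multilinearity and continuity, $\Omega$ vanishes on all words with letters in $\mathcal C$. The algebra contains $\omega_\Theta$, hence $1/\omega_\Theta$, and hence $\sigma_i(x_\Theta)$. Appending a flight of length zero shows that it also contains $e^{-|v_\Theta|^2}$.

By Lemma \ref{Lrigid}, two points that $\mathcal C$ does not separate either lie in one $\Gamma$-orbit or both lie outside $O$. By the Stone--Weierstrass theorem, $\mathcal C$ contains the letters in the statement.
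\end{proof}

\subsection{Identification of the Observed Directions}

\noindent\textbf{Proof of Theorem \ref{T2}(c).}
Let $k$ be a frequency with $\hat\sigma_i(k)\ne0$. By uniqueness of Fourier expansions of almost periodic functions, composition with an element of $\Gamma$ permutes the terms $\hat\sigma_i(k')e^{ik'\cdot x}$, $k'\in Gk$. In particular, these terms are nonzero and $Gk\subset\LL^*$. The orbit lies on a sphere, so it is finite, and the product of the terms is $\Gamma$-invariant. Therefore $e^{in\cdot x}$ is $\Gamma$-invariant for
\[
n=\sum_{k'\in Gk}k'\in\LL^* .
\]
The vector $n$ is a positive multiple of the orthogonal projection of $k$ onto $\Fix(G)$. Let $E$ be the span of the frequencies of $\sigma$. The group $G$ contains the reflection that fixes $E$ and reverses $E^\perp$, so $\Fix(G)\subset E$. Hence the vectors $n$ span $\Fix(G)$. It suffices to prove that $e\cdot n=0$ for each of them.

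Put $\zeta=\min\{1,\operatorname{dist}(\cdot,\R^d\setminus O)\}$. Take $h=1/N$ with $N\in\mathbb N$, and let $V=e^{iNn\cdot x}$. By Lemma \ref{Lletters}, $\Omega$ vanishes on
\[
\sw^h=e^{itN|n|^2/2}\,(\zeta V^{-1})\,T_t\,(V\zeta).
\]
Write $\tau_yf=f(\cdot-y)$. A computation on Fourier modes gives
\[
V^{-1}\Op(q)V=\Op\big(q(x,v+n)\big),\qquad V^{-1}U_tV=e^{-itN|n|^2/2}\,\tau_{tn}U_t .
\]
Also $U_t\to\mathrm{Id}$ strongly as $h\to0$. By Lemma \ref{Lwave}, $\sw^h_\theta$ therefore converges strongly to $\zeta\,\tau_{tn}\,w^\theta_t(\cdot,n)\,\zeta$. Furthermore,
\[
w^\theta_t(x,n)=w^0_t(x,n)\exp\big(-\theta[\phi_e(x+tn)-\phi_e(x)]\big).
\]
Principle (V) now gives, for every $t$,
\[
\int_\T\big[e\cdot\beta(x+tn)-\phi_e(x+tn)+\phi_e(x)\big]\,(m\zeta)(x+tn)\,\zeta(x)\,w^0_t(x,n)\,dx=0 .
\]
The bracket equals $-t\,e\cdot n+O(1)$, uniformly in $x$ and $t$. The remaining factor is continuous and nonnegative. It is not identically zero when $tn$ is close to $\LL$, and this happens for arbitrarily large $t$. Hence $e\cdot n=0$.

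We have shown that $\ker R\perp\Fix(G)$, that is, $\Fix(G)\subset\Ran R$. When $L$ commutes with $\Gamma$, part (b) gives the reverse inclusion. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}(d).}
Suppose $R=0$, and take $e=1$. Pass to the arclength coordinate, which is a smooth diffeomorphism from $\T$ to another circle. In this coordinate $L+\theta K_e$ has the form \eqref{Ltheta}, with $J_\theta$ still bounded on $L^2$. The function $\phi_e$ becomes a linear function of nonzero slope plus a periodic function, $\beta$ stays bounded, and the invariant density stays smooth and positive. After Lemma \ref{Lnull}, the proof of (c) used only these properties. If $\sigma$ is not even about any point in the new coordinate, then $G=\{1\}$. That proof then shows that the slope of $\phi_e$ is zero, a contradiction. \qed

\section{Proof of Theorem \ref{T3}}\label{s6}

By the tower property and independence, it suffices to condition on the phase path. By \eqref{tv}, we may again assume $X^\e_0=x^\e+\e\xi_0$, with $x^\e\in\e\LL$ independent of everything else.

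The signal makes jumps $z$ at rate $\delta(\xi)^\alpha|z|^{-d-\alpha}dz$. Write each $z\notin\square$ as $\eta+n$, with $\eta\in\square$ and $n\in\LL\setminus\{0\}$. Put
\[
\varpi(\eta)=\sum_{n\ne0}|\eta+n|^{-d-\alpha},\qquad \mu(\eta)=\frac1{\varpi(\eta)}\sum_{n\ne0}n\,|\eta+n|^{-d-\alpha}.
\]
On $\square$, the function $\varpi$ is even and bounded between positive constants. The function $\mu$ is odd, and it is bounded because $\alpha>1$.

By periodicity, the signal can be constructed in two stages. First run a process $X^\circ$ from $\xi_0$, with drift $b$ and jumps $z\in\square$ at rate $\delta^\alpha|z|^{-d-\alpha}dz$. Let it also make marked jumps $\eta_i\in\square$, at times $\tau_i$, with rate $\delta^\alpha\varpi(\eta)d\eta$. Let $\mathcal K$ be generated by this marked process. Then draw lattice vectors $n_i\neq0$, independent given $\mathcal K$, with probabilities $|\eta_i+n|^{-d-\alpha}/\varpi(\eta_i)$. The phase is $\mathcal K$-measurable, and
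\[
X^\e_t=x^\e+\e X^\circ_{t/\e^\alpha}+\e\sum_{\tau_i\le t/\e^\alpha}n_i .
\]

The jumps of $X^\circ$ are bounded and their rates are even, so they contribute a martingale with variance $O(t)$. By (S2) and exponential ergodicity, $\E|\int_0^tb(\xi_s)ds|^2=O(t)$. Thus the middle term is $O(\e^{1-\alpha/2})$ in $L^2$ and is negligible.

Define $c_\alpha$ by $c_\alpha|\vartheta|^\alpha=\int(1-\cos\vartheta\cdot z)|z|^{-d-\alpha}dz$. For fixed $\vartheta\in\R^d$, convergence of Riemann sums gives
\[
\e^{-\alpha}\sum_{n\neq0}\big(e^{i\e\vartheta\cdot n}-1-i\e\vartheta\cdot n\big)|\eta+n|^{-d-\alpha}\longrightarrow-\frac{c_\alpha|\vartheta|^\alpha}{|\square|},
\]
uniformly in $\eta\in\square$. The summands are dominated using the integrable function $\min(|z|,|z|^2)|z|^{-d-\alpha}$. Since $\e^2=o(\e^\alpha)$, it follows that
\[
\log\E[e^{i\e\vartheta\cdot n_i}\mid\mathcal K]=i\e\vartheta\cdot\mu(\eta_i)-\e^\alpha\frac{c_\alpha|\vartheta|^\alpha}{|\square|\,\varpi(\eta_i)}+o(\e^\alpha),
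\]
with a uniform error.

Sum this over $s<\e^\alpha\tau_i\le t$. The expected number of terms is $O(\e^{-\alpha})$. Since $\mu\varpi$ is odd, the first terms form a martingale increment of size $O(\e^{1-\alpha/2})$ in $L^2$. The sum of $(|\square|\varpi(\eta_i))^{-1}$ has compensator $\int\delta(\xi_r)^\alpha dr$. So by ergodicity the total converges in probability to $-(t-s)\bar\delta^\alpha c_\alpha|\vartheta|^\alpha$.

Sums over disjoint time intervals are independent given $\mathcal K$. Hence the conditional characteristic function of $(X^\e_{t_1},\dots,X^\e_{t_k})$ converges in $L^1$, at each point, to that of $(\bar X_{t_1},\dots,\bar X_{t_k})$. Fourier inversion gives the theorem for Schwartz functions $F$, and tightness extends it to bounded continuous $F$. \qed

\section{Application to Data Assimilation}\label{s7}

\subsection{A Reduced Filter Driven by the Data}

Let $g=0$, and rescale the data by $Y_s=\e^{-1}Y^\e_{\e^2s}$. The statistic $\hat M_s=\E[M_s\mid\Y_{[0,s]}]$ of the cell problem can be computed from $d+1$ linear equations on one cell. Indeed, the Zakai equation for the pair $(M,\xi)$ gives $e\cdot\hat M_s=\int_\T r^e_s/\int_\T r_s$, where
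\begin{align*}
dr&=L^*r\,ds+\kappa r\,\sigma\cdot dY,& r_0&=m,\\
dr^e&=(L^*r^e+K_e^*r)\,ds+\kappa r^e\sigma\cdot dY,& r^e_0&=0 .
\end{align*}
These equations do not contain $\e$.

\begin{corollary}\label{C1}
Assume (i)--(iv) and $g=0$. Fix $t>0$ and a bounded Lipschitz function $\varphi$.
\begin{enumerate}
\item[(a)] With $B^\e_t=\e\hat M_{\lfloor t/\e^2\rfloor}$, we have $\pi^\e_t(\varphi)-\big(u_0*\mathcal N(B^\e_t,t(Q-R))\big)(\varphi)\to0$ in $L^1$.
\item[(b)] If $\kappa$ is replaced by $\kappa_\e\to0$, then $\pi^\e_t(\varphi)\to\big(u_0*\mathcal N(0,tQ)\big)(\varphi)$ in $L^1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{tv}, \eqref{XM} and \eqref{condclt}.

For (b), we first show that $R\to0$ as $\kappa\to0$. By \eqref{split}, $\sqrt{n\operatorname{tr}R}\le\|\hat M_n\|_2+C$, uniformly for $\kappa\le1$. For fixed $n$, the joint law of the signal and observation on $[0,n]$ converges in total variation to a product law as $\kappa\to0$. So $\|\hat M_n\|_2\to0$, by \eqref{tv} and truncation of $M_n$. Letting $n\to\infty$ proves the claim.

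Fix $\kappa>0$ and put $\tau=\kappa_\e/\kappa$. If $W'$ is an independent Brownian motion, then $\tau Y^\e+\sqrt{1-\tau^2}\,W'$ is an observation with parameter $\kappa_\e$. By Jensen's inequality, the $L^1$ distance in (b) is at most the same distance for the parameter $\kappa$. Let $\e\to0$ using Theorem \ref{T1}, and then let $\kappa\to0$.
\end{proof}

Thus $1/\e$ is the critical gain whenever $R\ne0$. For an isotropic signal in the plane and a sensor whose symmetry group is a wallpaper group, Theorem \ref{T2}(c) gives a complete list. The matrix $R$ has rank two for $p1$, has rank one for $pm$, $pg$ and $cm$, and vanishes for the other thirteen groups.

\subsection{Recovery of Observations with Zero Average}

Averaging fails in a second way, even for symmetric sensors. The strong sensor partly tracks the phase, and this makes the oscillating part of $g$ informative.

\begin{corollary}
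Assume (i)--(iv), let $\kappa>0$, and let $\sigma$ be nonconstant. Put $f=\sigma-\int\sigma m$ and $g(x,\eta)=g_0(x)f(\eta)$, so that $g$ has zero average in $\eta$. Then $\mathcal Z_t(x)=g_0(x)\hat\sB_t(0,f)$ in \eqref{eff}, and $\hat\sB(0,f)$ has positive variance.
\end{corollary}

\begin{proof}
Suppose $\I(0,f)=0$. The terms with $j\le0$ in \eqref{orth} vanish, because the increments of $W$ before time zero are independent of the signal and of $\Psi$. So $\E[\Psi\int_0^1f(\xi_s)\cdot dW_s]=0$ for $\Psi\in L^2(\Y_{[0,1]})$. Taking $\Psi=\int_{0<s_1<s_2<1}\vartheta(s_1,s_2)\,dY_{s_1}\cdot dY_{s_2}$ and conditioning on the signal gives
\[
\E\big[f(\xi_{s_1})\cdot\sigma(\xi_{s_2})+\sigma(\xi_{s_1})\cdot f(\xi_{s_2})\big]=0 .
\]
As $s_2\to s_1$ this becomes $\int|f|^2m=0$, a contradiction.
\end{proof}

\section*{Appendix A: Proof of Lemma \ref{Lmix}}

\emph{Step 1: bounds for one block.} For an observation path $y$ on $[0,1]$, put
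\[
\ell=\exp\Big(\kappa\int_0^1\sigma(\xi_s)\cdot dy_s-\frac{\kappa^2}2\int_0^1|\sigma(\xi_s)|^2ds\Big),\qquad
k_y(x,x')=p_1(x,x')\,\E[\ell\mid\xi_0=x,\xi_1=x'].
\]
We claim that $C^{-1}\le k_y\le C$ almost everywhere, for Wiener-almost every $y$ with $\sup|y|\le1$.

First let $y$ be piecewise linear with $\sup|y|\le1$. For $\tau=\pm2\kappa$ put $\psi_s(x)=\exp(-\tau y_s\cdot\sigma(x))$. The process
\[
\psi_s(\xi_s)\exp\Big(\tau\int_0^s\sigma(\xi_r)\cdot dy_r-\int_0^s\frac{L\psi_r}{\psi_r}(\xi_r)\,dr\Big)
\]
is a martingale. The functions $\psi$, $1/\psi$ and $L\psi$ are bounded independently of the slopes of $y$. Hence
\[
\E_x\exp\Big(\tau\int_0^{1/2}\sigma(\xi_r)\cdot dy_r\Big)\le C .
\]
The same bound holds for the time-reversed phase, since its generator $f\mapsto m^{-1}L^*(mf)$ is also bounded from $C^2(\T)$ to $C(\T)$.

The first half of the bridge from $x$ to $x'$ has density $p_{1/2}(\xi_{1/2},x')/p_1(x,x')\le C$ with respect to the process started at $x$. Similarly, the second half has bounded density with respect to the reversed process started at $x'$. The Cauchy--Schwarz inequality gives $\E[\ell^{\pm1}\mid\xi_0,\xi_1]\le C$.

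For a Brownian path $y$, the integrals against its dyadic linear interpolations converge almost surely along a subsequence. Fatou's lemma then gives the same two bounds. The claim follows, using Jensen's inequality for the lower bound.

\emph{Step 2: contraction.} By martingale convergence we may assume that $I$ is bounded. Call a block $[j,j+1]\subset[k,l]$ \emph{good} if $|Y_s-Y_j|\le1$ on it. Let $\mathfrak n$ be the number of good blocks.

By Bayes' formula, conditioning on $\Y_I$ weights the law of the signal by a product of block likelihoods. So given $\Y_I$, the past and the future of an integer time $j\in[k,l]$ are independent conditionally on $\xi_j$. The conditional transition density from $\xi_j=x$ to $\xi_{j+1}=x'$ is proportional in $x'$ to $k_y(x,x')\psi(x')$. Here $y$ is the observation in that block, and $\psi$ is the mean of the later likelihood factors given $\xi_{j+1}=x'$. On a good block, this kernel therefore dominates $\delta_0=C^{-2}$ times a probability measure that does not depend on $x$.

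Write such a kernel as $\mathsf K=\delta_0\mathsf K_0+(1-\delta_0)\mathsf K_1$, where $\mathsf K_0$ does not depend on $x$. For any initial law $\mu$ and any $f$ with $\mu\mathsf Kf=0$,
\[
\Var_\mu(\mathsf Kf)=(1-\delta_0)^2\Var_\mu(\mathsf K_1f)\le(1-\delta_0)^2\mu\mathsf K_1(f^2)\le(1-\delta_0)\,\mu\mathsf K(f^2).
\]
On the other blocks the variance does not increase. Apply this to $U_j=\E[U\mid\Y_I\vee\F_{(-\infty,j]}]$, which is a function of $\xi_j$ and the data, as $j$ decreases from $l$ to $k$. We obtain
\[
\|U_k-\E[U\mid\Y_I]\|_2^2\le\E\big[(1-\delta_0)^{\mathfrak n}U^2\big].
\]

Now condition on the signal and on the increments of $W$ after time $l$. These determine $U$. The blocks of $Y$ in $[k,l]$ become independent Brownian motions with bounded drifts. By the Cameron--Martin formula, each is good with probability at least some $p_0>0$. So the last expectation is at most $(1-\delta_0p_0)^{l-k}\E U^2$.

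All constants are uniform for bounded $\kappa$. The interchanged statement follows in the same way from the backward transition kernels. \qed

\section*{Appendix B: Proof of Lemma \ref{Lwave}}

Put $z=h^2+ith$ and $D=-ih\nabla$. Then
\[
zL_\theta=\frac{ith}2\Delta-\frac12|D|^2-t\,b_\theta\cdot D+ih\,b_\theta\cdot D+zJ_\theta .
\]
The first term is skew-adjoint. Hence, in $L^2(\T)$,
\[
\operatorname{Re}\langle zL_\theta f,f\rangle\le-\tfrac12\|Df\|^2+C\|Df\|\|f\|+C\|f\|^2\le C'\|f\|^2 .
\]
This gives $\|e^{szL_\theta}\|\le e^{C'}$ for $0\le s\le1$, uniformly in $h$ and $|\theta|\le1$.

Put $Z_s=U_{st}\Op(q_s)$, where
\[
q_s(x,v)=q(x,v)\exp\Big(-\frac s2|v|^2-\int_0^{st}b_\theta(x+rv)\cdot v\,dr\Big).
\]
The symbols $q_s$ form a bounded subset of $C_c^\infty$, and
\[
\partial_sq_s=\big(-\tfrac12|v|^2-t\,b_\theta(x+stv)\cdot v\big)q_s .
\]
The operator $D$ commutes with $U_{st}$. For $q'\in C_c^\infty$ and smooth $F$, we have the exact identities $D\Op(q')=\Op(vq'-ih\nabla_xq')$ and $F\Op(q')=\Op(Fq')$. Two applications of \eqref{egorov} then give
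\[
F\,U_{st}\Op(q')=U_{st}\Op\big(F(x+stv)\,q'\big)+O(h).
\]
Together with $\|zJ_\theta\|=O(h)$, these relations show that $\partial_sZ_s-zL_\theta Z_s=O(h)$ in operator norm, uniformly in $s\in[0,1]$. Duhamel's formula and the semigroup bound yield $e^{zL_\theta}Z_0=Z_1+O(h)$, which is the assertion. \qed

\section*{Appendix C: Proof of Lemma \ref{Lrigid}}

Let $E$ be the span of the frequencies of $\sigma$, which is also the span of all the gradients $\nabla\sigma_i(x)$. The sensor depends only on the projection of $x$ to $E$, and its restriction to $E$ is periodic for a lattice of $E$. Programs started at rest move only this projection. Moreover, $\Gamma$ contains the translations by $E^\perp$ and the extensions of the symmetries of $\sigma|_E$. So we may assume $E=\R^d$; the case $E=0$ is trivial.

If $\gamma\in\Gamma$ has linear part $A$, then $(x,v)\mapsto(\gamma x,Av)$ commutes with all programs. Any set $O$ with the stated property may therefore be replaced by $\Gamma O$, and we need not check invariance.

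Call a subspace \emph{rational} if it is spanned by lattice vectors. There are countably many of these. Let $H(v)$ be the smallest one containing $v$. By Kronecker's theorem, $\R v$ is dense in $H(v)$ modulo the lattice. The \emph{orbit} of $x$ is the set of all points $\Theta(x,0)$. Let $F_x$ be the span of the gradients $\nabla\sigma_i(y)$ over all positions $y$ in this orbit.

\emph{Step 1: the structure of an orbit.} Choose $(y,v)$ in the orbit of $x$ so that $H=H(v)$ has maximal dimension. Let $y'\in y+\R v$. All the velocities $v+s\nabla\sigma_i(y')$, $s\in\R$, occur in the orbit. By countability, two values of $s$ give the same rational hull. This hull contains both $v$ and $\nabla\sigma_i(y')$, so by maximality it equals $H$. By density, $\nabla\sigma_i\in H$ on all of $y+H$.

Thus $(y+H)\times H$ is invariant under programs and contains the whole orbit. In particular $x\in y+H$, and $F_x\subset H$ is the span of the gradients on $x+H$. These gradients are tangent to $H$, so $F_x$ is spanned by frequencies of the periodic function $\sigma(x+\cdot)|_H$. Hence $F_x$ takes only countably many values as $x$ varies.

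\emph{Step 2: the set $O=\{x:F_x=\R^d\}$ is open and nonempty.} Let $r=\max_x\dim F_x$, and suppose $\dim F_x=r$. Choose a basis of $F_x$ of the form $\nabla\sigma_{i_j}(x_{\Theta_j}(x))$, $j\le r$. These vectors are continuous in $x$, and by maximality they remain a basis at nearby points. So $F_x$ varies continuously there. Since it takes countably many values, it is locally constant.

Fix $x_0$ such that $F=F_{x_0}$ has dimension $r$. Let $Z_0$ be the connected component of $0$ in the relatively open set $\{z\in F^\perp:F_{x_0+z}=F\}$. For $z\in Z_0$, Step 1 shows that the gradients on $x_0+z+F$ lie in $F$. So for $y\in F$, the value $\sigma(x_0+z+y)$ does not depend on $z\in Z_0$. It follows that
\[
\nabla\sigma_i(x_0+z+y)=\nabla\sigma_i(x_0+y)\qquad(y\in F)
\]
for $z\in Z_0$, and by continuity for $z\in\overline{Z_0}$.

The orbit of $x_0$ stays in $(x_0+F)\times F$. For $z\in\overline{Z_0}$, the orbit of $x_0+z$ is therefore its translate, and $F_{x_0+z}=F$. Thus $Z_0$ is closed as well as open, so $Z_0=F^\perp$. All gradients of $\sigma$ then lie in $F$, which gives $F=\R^d$.

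\emph{Step 3: for $x\in O$, the velocities in the orbit contain an open set.} By Step 1, the orbit contains a point $(y,v)$ with $H(v)=\R^d$. Choose times $t_j$ and indices $i_j$ such that the vectors $\nabla\sigma_{i_j}(y+t_jv)$, $j\le d$, form a basis. Fly from $(y,v)$, and at each time $t_j$ apply the kick generated by $s_j\sigma_{i_j}$. The final velocity is a smooth function of $s=(s_1,\dots,s_d)$, equal to
\[
v+\sum_js_j\nabla\sigma_{i_j}(y+t_jv)+O(|s|^2).
\]
The inverse function theorem gives the claim.

\emph{Step 4: construction of the symmetry.} Let $x,x'$ be as in the lemma. Only countably many linear maps $A$ have a graph that is rational for the product lattice in $\R^{2d}$. If such a map is not orthogonal, then $\{v:|Av|=|v|\}$ is a null set. By Step 3 we can choose a program $\Theta$ such that $(y,v)=\Theta(x,0)$ satisfies $H(v)=\R^d$ and $v$ lies in none of these null sets. Put $(y',v')=\Theta(x',0)$.

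The hypothesis gives $|v|=|v'|$ and $\sigma(y+tv)=\sigma(y'+tv')$ for all $t$. Let $S\subset\R^{2d}$ be the rational hull of $(v,v')$. By density,
\[
\sigma(y+z)=\sigma(y'+z')\qquad\text{for all }(z,z')\in S .
\]
The first projection of $S$ is rational and contains $v$, so it is $\R^d$. If $(z,0)\in S$, it follows that $\sigma$ is invariant under translation by $\R z$. Then $z=0$, because $E=\R^d$. So the second projection is injective and $\dim S\le d$.

Consequently $S$ is the graph of a linear map $A$, and $v'=Av$. Since $|Av|=|v|$, our choice of $v$ forces $A$ to be orthogonal. The isometry $\gamma(u)=y'+A(u-y)$ then belongs to $\Gamma$, and
\[
\Theta(\gamma x,0)=(\gamma y,Av)=(y',v')=\Theta(x',0).
\]
Programs are invertible, so $x'=\gamma x$. \qed

\end{document}
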